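# Two-Stack Retrieval Sequencing with Side Access: A Sharp Threshold in the Spread of Bin Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact storage system with side access retrieves a requested bin by raising the bins that obstruct a horizontal path to it. We consider the problem of ordering $n$ requests, one per cycle, so that the total weight raised is minimal. For bins of equal weight, Gül (2026) proved that optimal orders are laminar within each stack and solved the two-stack case in $O(n^6)$ time. We determine how far these results extend in terms of the weight spread $\varepsilon=w_{\max}/w_{\min}-1$.

If $\varepsilon\le 1/n$, optimal orders are laminar for any number of stacks, and the two-stack problem is solvable in linear time. For equal weights, this reduces $O(n^6)$ to $O(n)$ after sorting. In contrast, for every fixed $\gamma<1$, the two-stack problem is strongly NP-hard on instances with $\varepsilon\le n^{-\gamma}$. Under the Exponential Time Hypothesis, it has no polynomial-time algorithm even for $\varepsilon\le(\log_2 n)^6/n$. For $n\ge 11$, laminarity can fail as soon as $\varepsilon>2/(n-4)$.

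## 1 Introduction

In a compact storage system, stacks of bins stand side by side without aisles. A system with side access reaches a requested bin, called a target, by raising the bins above it and the upper parts of all stacks in front of it. A robot travels over the bins left standing and removes the target, after which the raised bins are set down. Each removal lowers one stack. This makes later retrievals cheaper, but it can also leave the robot without support on its way to a high target further back.

The energy needed to raise a bin is proportional to its weight. The existing algorithmic results treat all bins as equally heavy and count the bins raised. We ask how fast the two-stack problem can be solved under this assumption, and how much the weights may differ before efficient exact optimization is lost.

**Previous work.** Fliedner et al. (2025) formulate the retrieval problem with several targets per cycle and prove it strongly NP-complete. They derive the objective from potential energy and adopt uniform weights as a simplification. Gül (2026) studies one target per cycle, again with uniform weights, and is the work closest to ours. That paper writes the energy as a constant plus a pairwise penalty, proves that optimal orders are laminar within each stack, and derives an $O(n^6)$-time dynamic program for two stacks. We use its penalty, its promotion swap, and its description of two-stack orders by caps and values.

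Boundaries between easy and hard cases are also known for stacking problems with other objectives, such as storage loading (Bruns et al. 2016) and block retrieval (de Melo da Silva et al. 2018). Those boundaries involve the capacity or the number of the stacks. Here the number of stacks stays at two, and the boundary lies in the weights.

**Our Contribution.** Let $n$ be the number of targets and let $\varepsilon=w_{\max}/w_{\min}-1$ be the spread of the bin weights. For $\varepsilon\le1/n$, we extend laminarity to weighted bins and any number of stacks. An example shows that this bound is best possible up to a factor $2+o(1)$.

For two stacks and $\varepsilon\le1/n$, we show that every optimal order belongs to an explicit list of at most $n$ orders, which can be compared in linear time. For uniform bins with sorted targets, the running time falls from $O(n^6)$ to $O(n)$, the time needed to write down an order.

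Our main result is a matching lower bound. For every fixed $\gamma<1$, the two-stack problem with $\varepsilon\le n^{-\gamma}$ is strongly NP-hard. Hence, unless $\mathrm P=\mathrm{NP}$, the two-stack problem with spread at most $n^{-\gamma}$ is polynomially solvable exactly when $\gamma\ge1$. Under the Exponential Time Hypothesis (ETH), the threshold $1/n$ is tight up to a polylogarithmic factor. These lower bounds concern exact optimization and require unequal weights.

Sections 2 and 3 relate weighted energy to the pairwise penalty and treat laminarity. Section 4 gives the linear-time algorithm, and Section 5 proves the lower bounds. Section 6 lists open problems. The longer proofs appear in the Appendix.

## 2 Problem Statement and the Comparison Inequality

We define the weighted problem (Section 2.1) and bound the energy difference between two orders (Section 2.2).

### 2.1 The Storage System with Weighted Bins

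Stacks $1,\dots,m$ are numbered from the entry side, and stack $t$ initially holds $H_t$ bins. The height of a bin is the number of bins beneath it. Every bin has a positive rational weight, and $n$ of the bins are targets. The input lists all bins in stack order with their weights. We write $w_{\min}$ and $w_{\max}$ for the extreme weights and call $\varepsilon=w_{\max}/w_{\min}-1$ the *spread*.

A target at current height $h$ in stack $s$ is *accessible* if every stack $t<s$ currently holds at least $h$ bins. Its retrieval lifts the bins above it, together with the bins at height $h$ or more in all stacks $t<s$. The energy of the cycle is the total weight of these bins. Afterward, the bins above the target sink by one level.

An order $\pi$ of the targets is *feasible* if each target is accessible in its turn. We seek a feasible order of minimum total energy $E(\pi)$, and we assume throughout that a feasible order exists. Feasibility does not depend on the weights. When all weights are $1$, this is the problem of Gül (2026).

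### 2.2 The Comparison Inequality

Following Gül (2026), we assign penalties to pairs of targets. A pair from different stacks has penalty $1$ if the target further from the entry is retrieved first. A pair from the same stack $s$ has penalty $s$ if the lower target is retrieved first. All other pairs have penalty $0$. Let $P(\pi)$ be the total penalty.

For a change from $\pi$ to $\pi'$, let $P^+$ be the total penalty of the pairs penalized only in $\pi'$. Let $P^-$ be that of the pairs penalized only in $\pi$. Then $P(\pi')-P(\pi)=P^+-P^-$. For unit weights, Gül's penalty identity says that this is also the change in energy. The next lemma is its weighted counterpart.

**Lemma 1 (Comparison inequality).** *For feasible orders $\pi$ and $\pi'$,*
$$E(\pi')-E(\pi)\le w_{\max}P^+-w_{\min}P^-.$$

*Proof.* We first extend $E$ to infeasible orders. Consider a stack with content $Y$ and a height $h\ge0$. If $h\le|Y|$, let $W(Y,h)$ be the weight of its bins at height $h$ or more. Otherwise, let $W(Y,h)=-w_{\min}(h-|Y|)$. Charge a retrieval at height $h$ the weight above the target, plus $W(Y,h)$ for each preceding stack $Y$. On feasible orders, this agrees with $E$.

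Increasing $h$ by one decreases $W(Y,h)$ by an amount in $[w_{\min},w_{\max}]$. So does removing a bin $z$ from $Y$. Indeed, for $h\ge|Y|$ the decrease is $w_{\min}$. For $h<|Y|$ it is the weight of $z$ if $z$ has height at least $h$, and the weight of the bin at height $h$ otherwise.

Exchanging two consecutive retrievals affects only their two cycles. If the targets lie in different stacks, the penalized order is therefore more expensive by an amount in $[w_{\min},w_{\max}]$. If both lie in stack $s$, the penalized order lifts the upper target once more and then retrieves it one level lower. It is more expensive by an amount in $[sw_{\min},sw_{\max}]$.

Finally, $\pi$ can be turned into $\pi'$ by consecutive exchanges that reverse each differently ordered pair once and no other pair. Summing over these exchanges proves the claim. ∎

**Corollary 1.** *Let $\varepsilon\le1/n$ and let $\pi$ be optimal. No feasible order $\pi'$ satisfies both $\delta:=P(\pi)-P(\pi')>0$ and $P^+<\delta n$.*

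*Proof.* Otherwise, Lemma 1 gives $E(\pi')-E(\pi)\le w_{\min}(\varepsilon P^+-\delta)<0$. ∎

## 3 Within-Stack Laminarity for Small Spread

In this section, we locate the spread at which laminarity is lost. Number the targets of a stack from top to bottom. Let $r_j$ be the number of targets below $j$ that are retrieved before $j$. An order is *laminar* if, in every stack and for every $j$, these targets are exactly $j+1,\dots,j+r_j$. We use the following result, stated here in terms of the penalty.

**Lemma 2 (Promotion swap; Gül 2026, Lemmas 1 and 2).** *Suppose that a feasible order is not laminar in stack $s$. Then stack $s$ has two targets, the lower of which is retrieved first, such that exchanging their positions preserves feasibility and decreases $P$ by exactly $s$.*

**Theorem 1 (Laminarity).** *For any number of stacks and $\varepsilon\le1/n$, every optimal order is laminar.*

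*Proof.* Otherwise, apply Lemma 2, with $a$ the upper and $b$ the lower target. A newly penalized pair consists of $a$ or $b$ and a target $z$ retrieved between them. If $z$ lies in another stack, it belongs to exactly one such pair, of penalty $1$. If $z$ lies in stack $s$, a new penalty requires $z$ to be above $a$ or below $b$, and these cases exclude each other. Thus $P^+\le s(n-2)$ and $\delta=s$, contrary to Corollary 1. ∎

The bound $1/n$ cannot be improved by more than a factor $2+o(1)$.

**Example 1 (One heavier bin).** Let $k\ge7$ and $\varepsilon>2/k$. Stack 1 has three targets on top of $k$ non-targets. Its lowest target weighs $1+\varepsilon$, and every other bin weighs $1$. Stack 2 has targets at heights $0,\dots,k-1$ and $2k+2$. Thus $n=k+4$.

Up to a constant, the energy is $P+\varepsilon\ell$, where $\ell$ counts how many of the $k$ bottom targets of stack 2 precede the heavy bin. Retrieving the heavy bin, the bottom targets from top to bottom, the top target of stack 2, and the rest of stack 1 from top to bottom costs $4k+4$.

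If $v$ retrievals from stack 1 precede the top target of stack 2, then at least $k-1+v$ bottom targets must precede it. Hence $v\le1$. For $v=0$, we have $P\ge3k+2(k-1)>4k+4$. For $v=1$, the pairs involving stack 2 contribute at least $2(k+1)+2k=4k+2$. If stack 1 does not begin with the heavy bin, a further $\varepsilon k>2$ is paid. Its order $(3,2,1)$ adds $3$. Every optimum therefore retrieves stack 1 in the non-laminar order $(3,1,2)$.

## 4 Two Stacks: A Normal Form and a Linear-Time Algorithm

For $\varepsilon\le1/n$, we show that an optimal order is determined by the timing of the initially inaccessible targets (Section 4.1). We then show that only two times need to be considered for them (Section 4.2).

### 4.1 Profile Orders

Let stack 1 contain $T$ targets. Let stack 2 contain $q\ge1$ targets, at heights $h_1>\dots>h_q$. (For $q=0$, the top-to-bottom order is the unique optimum.) As in Gül (2026), target $j$ of stack 2 has *cap* $c_j=H_1-h_j$, and its *value* $v_j$ is the number of stack-1 targets retrieved before it.

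A retrieval order is specified by an order for each stack and by values in $\{0,\dots,T\}$ that are nondecreasing along the order of stack 2. It is feasible exactly when
$$v_j\le c_j+r_j\qquad(j=1,\dots,q).\tag{1}$$
If stack 1 is retrieved from top to bottom, then
$$P=\sum_{j=1}^q\,(T-v_j+2r_j).\tag{2}$$

Call $j$ *high* if $c_j<0$ and *low* otherwise. The high targets are $1,\dots,p$ for some $p\ge0$. Put
$$g_j=j-c_j,\qquad V=\min(T,\,q-g_1).$$
The caps are strictly increasing integers, so $g_j$ is nonincreasing in $j$. Moreover, $g_j>p$ for high $j$. Condition (1) for $j=1$ gives $g_1\le q$, so $V\ge0$ and $p<q$.

A *profile* is an integer vector $x$ with $V\ge x_1\ge\dots\ge x_p\ge0$. The numbers $d_j=x_j+g_j$ then satisfy $q\ge d_1\ge\dots\ge d_p>p$. The *profile order* $\pi(x)$ is defined as follows.

- The targets of stack 1 are retrieved from top to bottom, and so are the low targets.
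- The high targets are retrieved from bottom to top. The low targets preceding high target $j$ are $p+1,\dots,d_j$.
- High target $j$ has value $x_j$, and low target $i$ has value
$$u_i=\min\bigl(\{T,c_i\}\cup\{x_j: d_j\ge i\}\bigr).\tag{3}$$

Thus each high target is lowered just far enough to be reached, and each low target waits as long as it can.

**Lemma 3.** *Every profile order is well defined and feasible. The cycles of its high targets lift no bin of stack 1.*

*Proof.* The values are nondecreasing along the low targets and along the high targets. If $i\le d_j$, then $u_i\le x_j$ by (3). If $i>d_j$, then $c_i=i-g_i\ge i-g_j>x_j$. In that case every $j'$ with $d_{j'}\ge i$ has $j'<j$, and hence $x_{j'}\ge x_j$. So $u_i\ge x_j$, and the values are nondecreasing along the whole order.

Low targets satisfy (1) because $u_i\le c_i$. A high target has $r_j=d_j-j=x_j-c_j$, so (1) holds with equality. Its height at retrieval therefore equals the number of bins then in stack 1. ∎

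**Lemma 4 (Normal form).** *If $\varepsilon\le1/n$, every optimal two-stack order is a profile order.*

The proof is in Appendix A.1.

### 4.2 Extreme Profiles and the Algorithm

Consider a group of high targets with a common value. If postponing the group by one step does not increase the penalty, then postponing it by a further step strictly decreases the penalty. This rules out intermediate values.

**Lemma 5 (Extreme profiles).** *If $\varepsilon\le1/n$ and $\pi(x)$ is optimal, then $x_j\in\{0,V\}$ for all $j$.*

The proof is in Appendix A.1.

For $0\le k\le p$, let $\pi^k$ be the profile order with $x_1=\dots=x_k=V$ and all other entries $0$. Put $e_k=g_{k+1}$ for $k<p$, and $e_p=p$. Put $V_0=T$, and $V_k=V$ for $k\ge1$. Let $w_j$ be the weight of target $j$ of stack 2. Finally, let $L_v(h)$ be the weight at height $h$ or more in stack 1 after its first $v$ retrievals. This is $0$ if there are no such bins.

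**Theorem 2 (Linear time).** *For two stacks and $\varepsilon\le1/n$, the optimal orders are exactly the orders $\pi^k$ for which $k\in\{0,\dots,p\}$ minimizes*
$$V\sum_{j=1}^{k}w_j+\sum_{i=p+1}^{e_k}L_0(h_i)+\sum_{i=e_k+1}^{q}L_{V_k}(h_i).\tag{4}$$
*An optimal order can be found with a number of arithmetic operations linear in the number of bins. For uniform weights, $O(n)$ operations suffice, given only the stack heights and the sorted target heights.*

*Proof.* By Lemmas 3–5, it suffices to compare the orders $\pi^k$. Lifts of non-targets in the retrieved target's own stack contribute a constant. No stack-1 target is lifted during a stack-1 retrieval, and no low target is ever lifted. High target $j$ is lifted $x_j-c_j$ times, which gives the first term of (4) up to a constant.

By Lemma 3, only the lifts in stack 1 caused by low targets remain. We have $u_i=0$ for $p<i\le e_k$ and $u_i=\min(c_i,V_k)$ for $i>e_k$. For $k\ge1$, the latter holds because $V=T$ or $d_1=q$. Since $L_v(h_i)=0$ whenever $v\ge c_i$, these lifts give the other two terms.

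The tables $L_0$, $L_V$ and $L_T$ take one pass each over stack 1. Prefix sums then give all $p+1\le n$ values of (4). For unit weights no tables are needed, because $L_v(h_i)=\max(0,c_i-v)$. ∎

## 5 Two Stacks: Hardness Above the Threshold

We encode Max-2-SAT in a deletion problem on permutations (Section 5.1) and simulate that problem with two stacks of almost equal weights (Section 5.2). The lower bounds follow in Section 5.3.

### 5.1 A Deletion Problem on Permutations

An instance of the *deletion problem* consists of a permutation $\rho$ of $[T]=\{1,\dots,T\}$ and sets $K_0,\dots,K_{T-1}\subseteq\{0,\dots,T\}$. We call $\rho(i)$ the *rank* of $i$. For $S\subseteq[T]$, let
$$\beta_j(S)=|S\cap\{j+1,\dots,T\}|,$$
$$I(S)=\#\{(i,i'):\ i<i',\ \ i,i'\notin S,\ \ \rho(i)>\rho(i')\}.$$
The set $S$ is *admissible* if $\beta_j(S)\in K_j$ for all $j$. The task is to minimize $I(S)$, the number of surviving inversions, over the admissible sets.

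Expressing binary constraints through inversions is a familiar device in crossing minimization (see, e.g., Fernau et al. 2010). We need the following form.

**Lemma 6.** *Consider a formula with $M$ clauses, each consisting of two literals on distinct variables. In polynomial time, one can compute an integer $I_0$ and a deletion instance with $T=4M$ whose optimum is $I_0$ plus the minimum number of violated clauses.*

*Proof.* Let the variables be $1,\dots,\nu$, and let variable $u$ occur $o_u\ge1$ times. Divide $[T]$ into consecutive blocks $X_1^0,X_1^1,\dots,X_\nu^0,X_\nu^1$ with $|X_u^0|=|X_u^1|=o_u$. Put $O_u=\sum_{u'>u}o_{u'}$.

In the suffix of $[T]$ beginning with $X_u^0$, require exactly $O_u+o_u$ elements of $S$. In the suffix beginning with $X_u^1$, require $O_u$ or $O_u+o_u$ elements. Leave the other suffixes unrestricted. A set is then admissible exactly when, for each $u$, it deletes one of the two blocks and leaves the other intact. The superscript of the surviving block is the truth value of $u$.

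Process the clauses $e=1,\dots,M$ in turn. Suppose that clause $e$ has variables $u<u'$ and is violated when they take the values $\alpha$ and $\alpha'$. Assign the ranks $4e-3,\ 4e-2,\ 4e-1,\ 4e$, respectively, to the first unranked elements of
$$X_u^{1-\alpha},\qquad X_{u'}^{\alpha'},\qquad X_u^{\alpha},\qquad X_{u'}^{1-\alpha'}.$$
Two of these elements survive. They form an inversion exactly when their ranks are $4e-1$ and $4e-2$, that is, when the clause is violated.

Two survivors from clauses $e<e'$ form an inversion exactly when the one from $e'$ belongs to a smaller variable. The number $I_0$ of such pairs does not depend on the assignment. ∎

### 5.2 The Storage Instance

The elements of $[T]$ become the targets of stack 1, which we call *items*. Stack 2 contains layers of high targets, and each layer can leave only after an associated group of low targets. The reduction of Fliedner et al. (2025) likewise uses lower retrievals to bring a high target to a prescribed level.

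Postponing a layer past one more item costs one unit per high target and saves the low targets some weight. We balance these effects so that the small weight differences decide. Layers $1,\dots,T-1$ compare item weights with successive thresholds, which forces the items to leave in order of rank. Layer $0$ selects a set $S$ of items that leave beforehand. Its low targets detect $\beta_j(S)$ from how far certain non-targets have sunk.

Fix a deletion instance with $T\ge2$ that has an admissible set, and an integer $C\ge16T^6$. Let $F_j(b)=0$ for $b\in K_j$ and $F_j(b)=T^2$ otherwise. For $i\in[T]$, $0\le j<T$ and $0\le b\le T$, define
$$
\begin{aligned}
\omega_i&=T^2\,(2T-2\rho(i)+1),\\
\lambda_i&=i-(T-i)\,\omega_i+T^2(\rho(i)-1)^2,\qquad\lambda_0=0,\\
A_j(b)&=F_j(b)-(\lambda_{j+1}-\lambda_j)\,b+\mathbf 1_{\{j=0\}}\,b^2.
\end{aligned}\tag{5}
$$
The last two terms of $A_j$ will cancel all dependence of the energy on $S$ other than through $I$ and the $F_j$, up to a small error.

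**Stack 1.** From top to bottom, it consists of
$$\text{spacer }0,\ \text{item }1,\ \text{spacer }1,\ \text{item }2,\ \dots,\ \text{spacer }T-1,\ \text{item }T,\ \text{base}.$$

- Item $i$ weighs $1+\omega_i/C$.
- Spacer $j$ consists of $C$ *windows*, each of $T$ consecutive non-targets. The $b$-th bin from the bottom of a window weighs $1-\bigl(A_j(b)-A_j(b-1)\bigr)/C$.
- The base consists of $(T-1)C+T$ non-targets of weight $1$.

**Stack 2.** All its bins weigh $1$. Its lowest $H_1$ positions hold non-targets, except for the following low targets.

- Group $G_0$ has one target at the height of the bottom bin of each window. Thus $|G_0|=TC$.
- Groups $G_1,\dots,G_T$ fill the heights of the base from top to bottom. Here $|G_1|=\dots=|G_{T-1}|=C$ and $|G_T|=T$.

On top of these positions we place, for $k=0,\dots,T-1$ in turn, $|G_k|$ non-targets followed by *layer* $k$. This layer consists of $\theta_k$ high targets, where
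$$\theta_0=TC,\qquad\theta_k=C+2T^2(T-k)\quad(1\le k<T).$$

**Proposition 1 (Simulation).** *Let $I^*$ be the optimum of the deletion instance. The storage instance is feasible and has the following properties.*

*(a) It has $O(T^2C)$ bins, and $TC\le n\le4TC$. All weights are multiples of $1/C$ in $(0,2)$, and $\varepsilon\le48T^5/n$.*

*(b) Its minimum energy differs from $E_0+I^*$ by at most $1/4$, where $E_0$ is computable in time polynomial in $T$ and $C$.*

*(c) In every optimal order, the items of some admissible set leave stack 1 first, from top to bottom. The other items follow by increasing rank.*

The proof is in Appendix A.2.

### 5.3 The Lower Bounds

The bound on $\varepsilon n$ in Proposition 1 does not depend on $C$. By increasing $C$, we can therefore bring the spread close to $1/n$.

We use two standard facts. First, 3-SAT reduces to Max-2-SAT with ten clauses per original clause (Garey et al. 1976). Second, under ETH, 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$ (Impagliazzo et al. 2001). Tautologies can be dropped. A unit clause $\ell$ can be replaced by $\ell\vee z$ and $\ell\vee\bar z$, with $z$ new, without changing the number of violated clauses. By Lemma 6, the deletion problem is thus NP-hard and, under ETH, not solvable in time $2^{o(T)}$.

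**Theorem 3 (Hardness for two stacks).**

*(a) For every fixed $\gamma<1$, minimizing energy is strongly NP-hard on two-stack instances with $\varepsilon\le n^{-\gamma}$.*

*(b) Under ETH, no polynomial-time algorithm minimizes energy on all two-stack instances with $\varepsilon\le(\log_2n)^6/n$.*

*Both statements hold even if all bins of stack 2 have the same weight.*

*Proof.* By Proposition 1(b), subtracting $E_0$ from the minimum energy and rounding yields $I^*$.

For (a), we may assume $\gamma\ge0$. Take $C=(2T)^{\lceil6/(1-\gamma)\rceil}$, which is at least $16T^6$. Then $n^{1-\gamma}\ge(2T)^6\ge48T^5$, so $\varepsilon\le n^{-\gamma}$. The instance has polynomial size. Multiplying its weights by $C$ makes them positive integers not exceeding $n$, so the hardness is strong.

For (b), take $C=2^{\lceil2T^{5/6}\rceil}$, which is at least $16T^6$ for large $T$. Then $(\log_2n)^6\ge64T^5$, so the spread is as required. The instance has size $2^{O(T^{5/6})}$. A polynomial-time algorithm would therefore solve the deletion problem in time $2^{o(T)}$. ∎

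Appending stacks without targets extends Theorem 3 to every fixed $m\ge2$.

The construction also shows that, once $\varepsilon n$ is unbounded, no order of stack 1 can be excluded in advance.

**Corollary 2 (Every order occurs).** *Fix any order of $T\ge2$ stack-1 targets. There are two-stack instances with arbitrarily large $n$ and $\varepsilon\le48T^5/n$ in which every optimum retrieves stack 1 in that order.*

*Proof.* Let $\rho(i)$ be the prescribed position of target $i$. Set every $K_j=\{0\}$, so that only the empty set is admissible, and apply Proposition 1(c). ∎

## 6 Conclusion

For two stacks, the complexity of retrieval sequencing changes at a weight spread of about $1/n$. Up to this spread, an optimum is found by comparing at most $n$ explicit orders. At spread $n^{-\gamma}$, for any fixed $\gamma<1$, the problem is strongly NP-hard and stack 1 may have to be retrieved in an arbitrary order. The scale $1/n$ arises because one bin can be lifted in nearly $n$ cycles, so an excess weight of this order can outweigh an entire additional lift.

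The uniform model remains a good approximation for small spread: an order that minimizes the number of lifts is within a factor $1+\varepsilon$ of the minimum energy. For two stacks, Theorem 2 finds such an order in linear time. It is natural to ask how well the optimum can be approximated when the spread is large.

Two further questions remain. Our reduction uses a growing number of distinct weights, so it does not settle the case of a fixed number of weight classes. We also leave open the complexity for spreads between $1/n$ and $(\log_2 n)^6/n$.

## References

Bruns F, Knust S, Shakhlevich NV (2016) Complexity results for storage loading problems with stacking constraints. *European Journal of Operational Research* 249(3):1074–1081.

de Melo da Silva M, Erdoğan G, Battarra M, Strusevich V (2018) The block retrieval problem. *European Journal of Operational Research* 265(3):931–950.

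Fernau H, Kaufmann M, Poths M (2010) Comparing trees via crossing minimization. *Journal of Computer and System Sciences* 76(7):593–608.

Fliedner M, Golak J, Gül Y, Neumann S (2025) Order retrieval in compact storage systems. arXiv:2510.13268.

Garey MR, Johnson DS, Stockmeyer L (1976) Some simplified NP-complete graph problems. *Theoretical Computer Science* 1(3):237–267.

Gül Y (2026) Retrieval sequencing in a compact storage system with side access. arXiv:2610.40169.

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530.

## Appendix

### A.1 The Two-Stack Normal Form

Call a change between feasible orders a *short improvement* if it decreases $P$ and has $P^+<n$. By Corollary 1, an optimal order admits no short improvement when $\varepsilon\le1/n$.

*Proof of Lemma 4.* Let $\pi$ be optimal. By Theorem 1, it is laminar.

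*Step 1 (Stack 1 is retrieved from top to bottom).* Otherwise, two targets that are consecutive in the order of stack 1 have the lower one first. Exchanging their positions preserves feasibility and decreases $P$ by $1$. Here $P^+$ is the number of stack-2 targets retrieved between them. This is a short improvement.

*Step 2 (Every low target has $r_j=0$).* Otherwise, let $j$ be the largest index with $r:=r_j>0$. Then $j$ is low. By laminarity and the choice of $j$, the lower targets preceding $j$ are $j+1,\dots,j+r$, in this order. No target $a<j$ is retrieved between $j+1$ and $j$, since it would be preceded by $j+1$ but not by $j$. The order of stack 2 thus contains the consecutive segment
$$j+1,\ \dots,\ j+r,\ j.$$
Let $y_0\le\dots\le y_r$ be its values, and put $c^*=c_j+r$. By (1), we have $y_k\le c_{j+k+1}$ for $k<r$, and $y_r\le c^*\le c_{j+r}$.

Replace the segment by $j,j+1,\dots,j+r$, with values $y'_k=\min(y_k,c_{j+k})$. These values are nonnegative and nondecreasing, and they satisfy (1). If a stack-2 target $a$ precedes the segment, then $a<j$ and $r_a\le j-1-a$. Hence $v_a\le c_a+j-1-a<c_j$, and so $v_a\le y'_0$. Targets after the segment have values at least $y_r=y'_r$. The counts $r_a$ outside the segment are unchanged, so the new order is feasible.

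The total loss in value is
$$\sum_{k=0}^{r-1}(y_k-y'_k)\le\sum_{k=0}^{r-1}\bigl[\min(c_{j+k+1},c^*)-\min(c_{j+k},c^*)\bigr]=r.$$
By (2), $P$ decreases by at least $2r-r>0$. For $k\ge1$, the value of target $j+k$ changes from $y_{k-1}$ to $y'_k\ge y_{k-1}$. Every newly penalized pair therefore consists of $j$ and a stack-1 target, so $P^+\le T<n$. This is a short improvement.

*Step 3 (High targets satisfy (1) with equality).* For high $j$, put $d_j=j+r_j$. By (1), $d_j\ge v_j+g_j>p$. By laminarity, $j$ is preceded by $j+1,\dots,d_j$. Hence the high targets are retrieved from bottom to top, and $v_1\ge\dots\ge v_p$.

Suppose that $d_j>v_j+g_j$ for some high $j$, and take the largest such $j$. If $j<p$, then $d_{j+1}=v_{j+1}+g_{j+1}<d_j$. Together with Step 2, this shows that the low target $d_j$ immediately precedes $j$ in the order of stack 2. The same holds if $j=p$.

Exchange the positions of these two targets. The new value of $j$ is at most $v_j\le c_j+r_j-1$. The new value of $d_j$ is $v_j\le c_j+r_j\le c_{d_j}$. So the new order is feasible. Its penalty is smaller by $2$, and $P^+\le T<n$. This is a short improvement.

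*Step 4 (Low targets wait as long as possible).* By Step 3, the numbers $x_j=v_j$ form a profile, and $\pi$ orders each stack as $\pi(x)$ does. By (1) and the monotonicity of the values, every low target has $v_i\le u_i$. If any of these inequalities were strict, changing $\pi$ to $\pi(x)$ would decrease $P$ with $P^+=0$. Hence $\pi=\pi(x)$. ∎

*Proof of Lemma 5.* Suppose that some entry of $x$ equals $y$, where $0<y<V$. Let $J=\{a,\dots,b\}$ be the set of indices with this entry. For $z\in\{y-1,y,y+1\}$, replacing these entries by $z$ gives a profile. Denote its order by $\pi_z$. Put
$$U=\begin{cases}x_{a-1}&\text{if }a>1,\\T&\text{if }a=1,\end{cases}\qquad
D=\begin{cases}d_{b+1}&\text{if }b<p,\\p&\text{if }b=p.\end{cases}$$
Then $U\ge y+1$ and $D\le y-1+g_a$.

*Step 1 (The effect of one postponement).* Let $z\in\{y-1,y\}$. By (3), passing from $\pi_z$ to $\pi_{z+1}$ has exactly three effects.

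- Each target in $J$ gains one unit of value and is preceded by one more low target.
- Each low target $i$ with $D<i\le z+g_a$ changes its value from $\min(c_i,z)$ to $\min(c_i,z+1)$. The total gain is
$$\Gamma(z)=\#\{i:\ D<i\le z+g_a,\ c_i>z\}.$$
- The low target $z+1+g_a$, whose cap is at least $z+1$, loses value
$$\Lambda(z)=\min(c_{z+1+g_a},U)-(z+1)\ge0.$$

By (2),
$$\Delta(z):=P(\pi_{z+1})-P(\pi_z)=|J|+\Lambda(z)-\Gamma(z).$$
The pairs penalized only in $\pi_z$ have total penalty $|J|+\Gamma(z)\le q<n$. So the change from $\pi_y$ to $\pi_{y-1}$ has $P^+<n$. The change from $\pi_y$ to $\pi_{y+1}$ has $P^-<n$, and hence $P^+<n$ if it decreases $P$. Neither change is a short improvement, so
$$\Delta(y-1)\le0\le\Delta(y).\tag{6}$$

*Step 2 (The contradiction).* The first inequality in (6) gives $\Gamma(y-1)>\Lambda(y-1)\ge0$. Let $i=y+g_a$. The targets counted by $\Gamma(y-1)$ lie above $i$ and have distinct caps of at least $y$. Therefore
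$$c_i-y\ge\Gamma(y-1)>\Lambda(y-1)=\min(c_i,U)-y.$$
It follows that $\Lambda(y-1)=U-y$, whereas $\Lambda(y)\le U-y-1$.

It also follows that $c_i>y$, so $i$ is counted by $\Gamma(y)$. At most one target, the one with cap $y$, is counted by $\Gamma(y-1)$ but not by $\Gamma(y)$. Thus $\Gamma(y)\ge\Gamma(y-1)$. We obtain $\Delta(y)\le\Delta(y-1)-1<0$, contrary to (6). ∎

### A.2 Correctness of the Simulation

*Proof of Proposition 1.* Throughout, a *constant* is a number that is independent of the retrieval order and computable in time polynomial in $T$ and $C$.

*Step 1 (Size and weights).* We have $0<\omega_i<2T^3$ and $-2T^4<\lambda_i\le T^4$. Hence
$$|A_j(b)-A_j(b-1)|\le T^2+3T^4+2T\le4T^4.$$
All weights thus lie in $[1-\eta,1+\eta]$, where
$$\eta=\frac{4T^4}{C}\le\frac1{4T^2}.$$
There are $O(T^2C)$ bins. The number of targets is $n=(4T-2)C+2T+T^3(T-1)$, which lies between $TC$ and $4TC$. Therefore $\varepsilon\le3\eta\le48T^5/n$. This proves (a).

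*Step 2 (Low targets leave from top to bottom).* For a given order $\sigma$ of the items, let $L_v(h)$ again be the weight at height $h$ or more in stack 1 after its first $v$ retrievals. Every low target has height at most $H_1-T$ and is always accessible. For such heights $h$ and for $v\le v'$, the removal argument in the proof of Lemma 1 gives
$$(1-\eta)(v'-v)\le L_v(h)-L_{v'}(h)\le(1+\eta)(v'-v).\tag{7}$$

Suppose that an optimal order does not retrieve the low targets from top to bottom. Then two of them, consecutive among the low targets in this order, have the lower one first. Let the lower one be retrieved with value $v$ at height $h$, and the upper one with value $v'\ge v$ at height $h'$.

Exchange their positions. Each retrieval between them is that of an item or a high target, and its accessibility and energy are unchanged. The two exchanged cycles together lift one bin fewer in stack 2. The weight they lift in stack 1 changes by
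$$L_v(h'+1)+L_{v'}(h)-L_v(h)-L_{v'}(h').$$
By $L_v(h'+1)\le L_v(h')$ and (7), this is at most $2\eta T<1$. The energy decreases, a contradiction.

*Step 3 (Reduction to one time per layer).* Put $Q_k=|G_0|+\dots+|G_k|$. A high target $j$ of layer $k$ has $p-j$ high targets below it, and its height is $H_1+Q_k+p-j$. Thus $g_j=p+Q_k$. In particular, $q-g_1=|G_T|=T$, so $V=T$.

Consider an item order $\sigma$ and integers $0\le\tau_0\le\dots\le\tau_{T-1}\le\tau_T=T$. Take the profile order that gives value $\tau_k$ to all of layer $k$, and fill its stack-1 positions according to $\sigma$. Call the result $\pi(\sigma,\tau)$. Reordering stack 1 affects neither conclusion of Lemma 3. So this order is feasible, and its high targets lift nothing in stack 1.

Now let $\pi$ be optimal, with item order $\sigma$. For $k<T$, let $\tau_k$ be the least value of a high target in layers $k,\dots,T-1$. By (1), a target $j$ of layer $k'$ is preceded by at least $Q_{k'}+v_j$ low targets. By Step 2, the top $Q_k+\tau_k$ low targets therefore have values at most $\tau_k$.

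Consequently, no low target has a larger value in $\pi$ than in $\pi(\sigma,\tau)$. Each thus lifts at least as much weight in stack 1 under $\pi$. Moreover, under $\pi$ a high target $j$ of layer $k$ is lifted $r_j\ge\tau_k-c_j$ times, and equality holds under $\pi(\sigma,\tau)$. The cycles of the items, and the lifts of non-targets in stack 2, cost the same in both orders. Hence $E(\pi)\ge E(\pi(\sigma,\tau))$.

It therefore suffices to prove (b) and (c) for the orders $\pi(\sigma,\tau)$.

*Step 4 (The energy of $\pi(\sigma,\tau)$).* Let $S_k$ be the set of the first $\tau_k$ items of $\sigma$. Let $\operatorname{inv}(\sigma)$ be the number of item pairs in which the lower item is retrieved first. Up to a constant, the cycles of the items cost $\operatorname{inv}(\sigma)$, with an error of at most $\eta\operatorname{inv}(\sigma)$. Up to a constant, the lifts in stack 2 cost $\sum_{k<T}\theta_k\tau_k$.

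It remains to count the weight lifted in stack 1 by the low targets. By (3), the targets of $G_k$ have value $\tau_k$, except that for $k\ge1$ the top $\tau_{k-1}$ of them have value $\tau_{k-1}$. We charge all of $G_k$ at value $\tau_k$. By (7), the exceptions add
$$R(\tau)=\sum_{k=0}^{T-1}\tau_k(\tau_{k+1}-\tau_k),$$
with an error of at most $\eta R(\tau)$. Both $\operatorname{inv}(\sigma)$ and $R(\tau)$ lie between $0$ and $\binom T2$.

The charge for $G_T$ is a constant. For $1\le k<T$, all remaining items are higher than the targets of $G_k$. Such a target at height $h$ is therefore charged $L_0(h)-\sum_{i\in S_k}(1+\omega_i/C)$. Summing over $G_k$ and adding $\theta_k\tau_k$ gives, up to a constant,
$$T^2\sum_{i\in S_k}\bigl(2\rho(i)-2k-1\bigr).$$

Next consider a target of $G_0$, at height $h$, that faces a window of spacer $j$. After $S_0$ is removed, the window has sunk by $b=\beta_j(S_0)$ levels. Its lowest $b$ bins are no longer lifted, and neither are the items of $S_0$ that were above it. The charge is
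$$L_0(h)-|S_0|+\frac1C\Bigl(A_j(b)-A_j(0)-\sum_{i\in S_0,\ i\le j}\omega_i\Bigr).$$
Sum this over all $TC$ windows and add $\theta_0\tau_0=TC|S_0|$. The terms in $|S_0|$ cancel, and item $i$ is counted for $T-i$ spacers.

Altogether, up to a constant and an error of at most $\eta T^2\le1/4$, the energy equals the integer
$$
\begin{aligned}
\Psi(\sigma,\tau)={}&\operatorname{inv}(\sigma)+R(\tau)+\sum_{j=0}^{T-1}A_j(\beta_j(S_0))-\sum_{i\in S_0}(T-i)\,\omega_i\\
&+T^2\sum_{k=1}^{T-1}\sum_{i\in S_k}\bigl(2\rho(i)-2k-1\bigr).
\end{aligned}\tag{8}
$$
Since $\Psi$ is an integer, every pair $(\sigma,\tau)$ of minimum energy minimizes $\Psi$.

*Step 5 (Minimizing for a fixed first set).* Fix $S_0=S$. The number $2\rho(i)-2k-1$ is odd, and it is negative exactly when $\rho(i)\le k$. Among the supersets of $S$, the $k$-th inner sum in (8) is thus uniquely minimized by
$$S_k=S\cup\{i:\rho(i)\le k\}.\tag{9}$$
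These sets are nested, so they can be realized simultaneously. Any other choice increases the last line of (8) by at least $T^2$, whereas $0\le\operatorname{inv}(\sigma)+R(\tau)<T^2$. Hence every minimizer satisfies (9).

The items outside $S$ therefore follow by increasing rank. To minimize $\operatorname{inv}(\sigma)$, the items of $S$ must be taken from top to bottom. The sequence $\tau$ rises from $|S|$ to $T$ in steps of at most one. Thus
$$\operatorname{inv}(\sigma)=I(S)+\sum_{i\in S}i-\binom{|S|+1}2,\qquad R(\tau)=\binom T2-\binom{|S|}2.$$
Up to a constant, the last line of (8) equals
$$T^2\sum_{i\in S}\sum_{k=1}^{\rho(i)-1}\bigl(2\rho(i)-2k-1\bigr)=T^2\sum_{i\in S}(\rho(i)-1)^2.$$
So, up to a constant, the minimum of $\Psi$ for the given $S$ is
$$I(S)-|S|^2+\sum_{i\in S}\lambda_i+\sum_{j=0}^{T-1}A_j(\beta_j(S)).\tag{10}$$

*Step 6 (Cancellation).* We have $|S|=\beta_0(S)$. Since $\lambda_i=\sum_{j=0}^{i-1}(\lambda_{j+1}-\lambda_j)$, we also have
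$$\sum_{i\in S}\lambda_i=\sum_{j=0}^{T-1}(\lambda_{j+1}-\lambda_j)\,\beta_j(S).$$
By (5), expression (10) equals
$$I(S)+\sum_{j=0}^{T-1}F_j(\beta_j(S)).$$
This is $I(S)<T^2$ if $S$ is admissible, and at least $T^2$ otherwise. Its minimum is therefore $I^*$, and it is attained only by admissible sets. Together with Steps 3–5, this proves (b) and (c). ∎
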